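# How Free Are the Residuals? Quadratic Tests with Many Predetermined Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Jaidee and Gao call a vector free when its coordinates in the eigenbasis of a large sample covariance matrix are unrelated to the eigenvalues. Their quadratic tests are correctly centred because strong exogeneity makes the null residuals free. We ask how far from free the residuals can be when proportionally many regressors are only predetermined. We find every possible limit of the spectral measure of the residuals: the limits are the laws that dominate the Markov–Krein transform of the design spectrum in the operator convex order. Consequently each nontrivially weighted quadratic test, including the F test, has worst-case size one. The unweighted statistic stays tight, and feedback acts on it like optional stopping of a Brownian motion. For Gaussian errors and a negligible nuisance effect we obtain its exact worst-case size, which is 46% at the nominal 5% level for the Marčenko–Pastur spectrum with $p=n$. A penalized version is valid under arbitrary feedback and retains the original local power under strong exogeneity.

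Keywords: Weak exogeneity; many regressors; Markov–Krein transform; optional stopping

JEL classification: C12, C22, C55

## 1 Introduction

Quadratic statistics are a standard tool for testing many weak regressors jointly; see Goeman et al. (2006), Zhong and Chen (2011) and Anatolyev and Sølvsten (2023). He, Jaidee and Gao (2020, 2023), henceforth HJG, bring them to autoregressions. They compare all weightings of the sample moments by a function of the sample covariance matrix, and show that equal weighting is best when the coefficient vector is free. They take the tested regressors to be strongly exogenous and leave weaker conditions open. In forecasting, however, today's shock usually moves tomorrow's predictors.

We turn their notion of freeness from the coefficients to the residuals. To first order, each statistic in their class compares the eigenvalue distribution of the Gram matrix with the same distribution weighted by the squared coordinates of the residual vector. Strong exogeneity makes the two agree. Which weighted distributions can occur under feedback?

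Earlier work treats particular feedback mechanisms or gives one-sided bounds. Mikusheva and Sølvsten (2025) derive the bias of least squares, and of the residual variance, with proportionally many regressors and linear feedback over finitely many periods. Gupta and Seo (2023) find an extra variance factor in Wald statistics when the dimension grows slowly. For arbitrary feedback, Lai and Wei (1982) and Abbasi-Yadkori et al. (2011) bound self-normalized sums by log-determinants. Lattimore (2023) and Chen et al. (2026) construct adaptive designs that give lower bounds on the order of magnitude. To our knowledge, the set of possible limits has not been determined before.

We determine this set for every compactly supported, nondegenerate limiting spectrum. It is described by a one-parameter family of log-determinant inequalities, and our main result is that there are no other restrictions. The least dispersed limit is the Markov–Krein transform of the spectrum (Kerov, 1998), which is also the law of the mean of a Dirichlet process (Cifarelli and Regazzini, 1990). We reach the other limits by matrix dilations. The duality between dilations and operator convexity comes from noncommutative Choquet theory (Davidson and Kennedy, 2019), and we prove the finite-dimensional version that we need.

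The result gives a second reason for equal weighting: it is the only weighting that feedback cannot make diverge. Its critical value is nevertheless wrong, and we compute by how much. We then repair the test, using the principle of Lai and Siegmund (1983) that a martingale is asymptotically normal at a fixed level of observed information.

Section 2 states the results, Section 3 evaluates them numerically, and Section 4 contains the proofs. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{sp}$ for the spectral norm, $\iota_t$ for the $t$-th coordinate vector, $P_Z$ for the projection on the columns of $Z$, and $\mathsf L(H)$ for the strictly lower triangular part of $H$. For symmetric $H$, the *spectral measure of $(H,v)$* is the law that integrates each function $\phi$ to $v^T\phi(H)v/\|v\|^2$. Distances between laws refer to the Lévy metric.

## 2 Asymptotic theory

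We test $H_0:\beta=0$ in the model
$$y_t=z_t^T\theta+x_t^T\beta+\varepsilon_t,\qquad t=1,\dots,n,$$
where $x_t\in\mathbb R^p$ and the nuisance vector $z_t$ may contain lagged responses. All variables, and the filtration $\{\mathcal F_t\}$, may depend on $n$. Stack the observations in $Y,Z,X,\epsilon$, and let $\widetilde X$ have rows $(x_t-\bar x)^T$. Put
$$S_n=\tfrac1n\widetilde X^T\widetilde X,\qquad \underline S_n=\tfrac1n\widetilde X\widetilde X^T,\qquad e=(I-P_Z)Y,\qquad \widehat\sigma^2=\frac{\|e\|^2}{n-d-1}.$$
For a weighting function $\delta$, let $A_n(\delta)$ be $n^{-1}\widetilde X\delta(S_n)\widetilde X^T$ with its diagonal set to zero. The HJG test rejects when
$$T_n(\delta)=\frac{e^TA_n(\delta)e}{\sqrt2\,\widehat\sigma^2\|A_n(\delta)\|}>q_\alpha:=\Phi^{-1}(1-\alpha).$$
We write $A_n$ and $T_n$ when $\delta=1$, and take $\alpha<1/2$.

**Assumption 1.** The ratio $p/n\to c\in(0,\infty)$, and:

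(a) The errors are adapted, with $\mathbb E(\varepsilon_t|\mathcal F_{t-1})=0$, $\mathbb E(\varepsilon_t^2|\mathcal F_{t-1})=\sigma^2>0$ and $\mathbb E(\varepsilon_t^4|\mathcal F_{t-1})\le\kappa$ for constants $\sigma$ and $\kappa$.

(b) The vector $z_t$ has fixed dimension $d+1$, has first entry 1 and is $\mathcal F_{t-1}$-measurable. Moreover $\max_t\mathbb E\|z_t\|^2=O(1)$ and $\|(Z^TZ/n)^{-1}\|=O_{\mathbb P}(1)$.

Fix a compact set $K\subset[0,b]$ containing $0$ and $b$. Fix also a law $\mu$ on $K$ with mean $m$, variance $\varsigma^2>0$ and $\mu\{0\}\ge1-c$, as the rank of $\underline S_n$ requires. Let $\mu_n$ be the empirical spectral distribution of $\underline S_n$.

**Assumption 2.**

(a) The vector $x_t$ is $\mathcal F_{t-1}$-measurable.

(b) We have $\mu_n\xrightarrow{P}\mu$, and the spectrum of $\underline S_n$ lies in $K$ with probability tending to one.

(c) We have $\|\bar x\|=O_{\mathbb P}(1)$, and the diagonal of $\underline S_n$ has sample variance $o_{\mathbb P}(1)$.

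A *design* is an array $\{x_t\}$ satisfying Assumption 2. Strong exogeneity is the case of $\mathcal F_0$-measurable $X$. Condition (c) centres the regressors and imposes the concentration condition (2.7) of HJG (2020). Unlike them, we use a nonrandom limiting spectrum, although none of the tests requires knowing it.

A design is *regular* if the diagonal of $\phi(\underline S_n)$ has sample variance $o_{\mathbb P}(1)$ for every bounded $\phi$, and $\sum_t|\underline S_n(t+l,t)|=o_{\mathbb P}(n)$ for every $l\ge1$. These are the concentration and mixing conditions that HJG suggest checking on the data.

### 2.1 The possible spectral measures of the residuals

Let $\nu_n$ be the spectral measure of $(\underline S_n,e)$. The residuals are free when $\nu_n\xrightarrow{P}\mu$. For real $\zeta\notin[0,b]$ put
$$g(\zeta)=\exp\Big(-\int\log|\zeta-x|\,d\mu(x)\Big),$$
and let $\mathcal M$ be the compact convex set of laws $\nu$ on $K$ such that
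$$\int\frac{d\nu(x)}{|\zeta-x|}\ge g(\zeta)\qquad\text{for all real }\zeta\notin[0,b].\tag{2.1}$$

**Theorem 1** (Limits under feedback). *Suppose that Assumption 1 and $H_0$ hold.*

*(i) For every design, the distance from $\nu_n$ to $\mathcal M$ tends to zero in probability.*

*(ii) For every $\nu\in\mathcal M$ there is a regular design with $\nu_n\xrightarrow{P}\nu$.*

Part (ii) holds for any given errors and nuisance variables, so the answer does not depend on the error distribution.

The Markov–Krein transform $\mu^\sharp$ is the law on $[0,b]$ that gives equality throughout (2.1). Thus $\nu\in\mathcal M$ when it dominates $\mu^\sharp$ on the functions $|\zeta-x|^{-1}$, which together with the affine functions generate the operator convex ones. Expanding (2.1) as $\zeta\to\pm\infty$ shows that
$$\int x\,d\nu=\int x\,d\mu^\sharp=m,\qquad \operatorname{var}(\nu)\ge\operatorname{var}(\mu^\sharp)=\varsigma^2/2\qquad(\nu\in\mathcal M).\tag{2.2}$$
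Feedback cannot move the mean, and it can at most halve the variance. By Jensen's inequality, $\mathcal M$ contains $\mu$ and the law on $\{0,b\}$ with mean $m$. The latter has the largest possible variance, $m(b-m)$.

*Remark 1.* At $\zeta=-\tau$, condition (2.1) reads $\int x(x+\tau)^{-1}d\nu\le1-e^{-\Lambda}$, where $\Lambda=\int\log(1+x/\tau)\,d\mu$. For Gaussian errors, the bound of Abbasi-Yadkori et al. (2011) corresponds to $\Lambda$ on the right, and the sharper form corresponds to the scale-invariant mixtures of Lai (1976). We prove part (i) by a recursion in the style of Lai and Wei (1982). The substance of the theorem is the converse.

**Corollary 1** (Weighted tests). *In the setting of Theorem 1, suppose that $x\delta(x)$ is continuous on $K$ and is not $\mu$-almost everywhere affine. Then there is a regular design under which $T_n(\delta)/\sqrt n$ converges in probability to a positive constant. In particular, the true null is rejected with probability tending to one.*

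The theorem also gives sharp ranges for other statistics. Let $R_n^2=1-\nu_n\{0\}$, which is the usual coefficient of determination when $z_t=1$.

**Corollary 2** (Spurious fit). *In the setting of Theorem 1, let $K=\{0\}\cup[a,b]$ with $0<a<b$. The constant probability limits of $R_n^2$ form exactly the interval $[m/b,\,1-w^*]$, where*
$$w^*=\sup_{\zeta\notin[0,b]}\frac{(\zeta-a)(\zeta-b)|\zeta|g(\zeta)-\zeta(\zeta-a-b+m)}{ab}.$$

### 2.2 The size of the unweighted test

Let $L=\mathsf L(XX^T/n)$ and $\widehat u=Le/(\widehat\sigma\|L\|)$. Estimating $\theta$ has a negligible effect on $T_n$ when
$$\|P_Z\widehat u\|\xrightarrow{P}0.\tag{2.3}$$
This observable condition plays the role of the mixing condition of HJG. Define
$$v_-=\frac2{\varsigma^2}\min_{\nu\in\mathcal M}\operatorname{var}(\nu)-1,\qquad v_+=\frac{2m(b-m)}{\varsigma^2}-1,$$
so that $0\le v_-\le1\le v_+$. Let $B$ be a standard Brownian motion.

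**Theorem 2** (Exact worst-case size). *Suppose that Assumption 1 and $H_0$ hold.*

*(i) For every design, $T_n=O_{\mathbb P}(1)$.*

*(ii) If each $\varepsilon_t$ is normal and independent of $\mathcal F_{t-1}$, then*
$$\sup\ \limsup_{n\to\infty}\mathbb P(T_n>q_\alpha)=\mathbb P\Big(\max_{v_-\le v\le v_+}B(v)>q_\alpha\Big),$$
*where the supremum is over all designs satisfying (2.3). It is unchanged if only regular designs are allowed.*

If $K=[0,b]$, then $\mu^\sharp\in\mathcal M$ and $v_-=0$. By the reflection principle the worst-case size is
$$2\Phi\big(-q_\alpha/\sqrt{v_+}\big)\ge2\alpha.\tag{2.4}$$
If instead $K=\{0,b\}$, as for exactly orthogonal regressors of equal length, then $v_-=v_+=1$ and the size is $\alpha$. Without normality or (2.3), we claim the formula only as a lower bound on the worst case.

### 2.3 Towards a test that is robust to feedback

Define the diagnostic
$$D_n=\big|\|\widehat u\|^2-1\big|+\max_t\widehat u_t^2+\|P_Z\widehat u\|^2.$$
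Its terms detect an abnormal amount of information, a dominant observation and a nuisance effect. Choose constants $\lambda_n\to\infty$ and reject when
$$T_n-\lambda_nD_n>q_\alpha.\tag{2.5}$$

**Theorem 3** (Robust test). *Suppose that Assumptions 1 and 2 hold.*

*(i) Under $H_0$, the rejection probability of (2.5) is at most $\alpha+o(1)$. If $D_n\xrightarrow{P}0$, then $T_n\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) Let $\|\beta\|^2=O(\sqrt p/n)$. Suppose that $x_t=x_t^0+\Gamma f_t$, where the $x_t^0$ and the $p\times p_1$ matrix $\Gamma$ are $\mathcal F_0$-measurable and $p_1=o(n)$. Suppose also that the $i$-th column of $Z$ is within distance $O_{\mathbb P}(n^{1/4})$ of $\mathbf v_i+\Psi_i\epsilon$. Here $\mathbf v_i$ is $\mathcal F_0$-measurable and $\Psi_i(t,s)=\psi_i(t-s)\mathbb 1(t>s)$, for a fixed absolutely summable sequence $\psi_i$. Then*
$$D_n=O_{\mathbb P}\big(\sqrt{p_1/n}+n^{-1/4}\log^2n+\varrho_n^2\big),\qquad \varrho_n=\max_i|\operatorname{tr}(\Psi_i^TL)|/n.$$

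The condition on $Z$ covers stable autoregressions. The term $\varrho_n$ is zero for strongly exogenous nuisance variables. For regular designs it tends to zero, by dominated convergence over the lags. When $\lambda_n$ grows slowly enough that $\lambda_nD_n\xrightarrow{P}0$, test (2.5) has the same local power as the HJG test. For example, $\lambda_n=\log n$ works if $p_1=0$ and $\varrho_n=O_{\mathbb P}(1/\log n)$.

The theorem also shows that, when $\varrho_n\xrightarrow{P}0$, the unmodified test is valid under arbitrary nonlinear feedback confined to $o(n)$ fixed directions. This includes feedback of the form $x_t=x_t^0+\Gamma\varepsilon_{t-1}$ studied by Mikusheva and Sølvsten (2025).

## 3 Numerical illustration

Take for $\mu$ the Marčenko–Pastur limit produced by independent standardized regressors, and let $K=[0,(1+\sqrt c)^2]$. Then $m=\varsigma^2=c$ and $v_+=1+4\sqrt c$. Table 1 evaluates (2.4) at the concentration ratios used in the simulations of HJG (2020).

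Table 1: Worst-case asymptotic size of the unweighted test at the nominal 5% level.

| $c$ | 1/5 | 1/2 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $v_+$ | 2.79 | 3.83 | 5.00 | 6.66 | 9.94 |
| Size | 32% | 40% | 46% | 52% | 60% |

For $c=1/2$ and $K=\operatorname{supp}\mu$, the interval in Corollary 2 is approximately $[0.17,0.96]$, whereas strong exogeneity gives $0.5$.

These numbers come from the formulas, not from simulation. The designs behind them are nonstationary, and they are not proposed as economic models. They show what predeterminedness and a well-behaved spectrum fail to exclude.

## 4 Proofs

By scale invariance we take $\sigma=1$. The letter $M$ denotes a constant that may change. We often use a consequence of Lenglart's inequality: a martingale with predictable variation $O_{\mathbb P}(h_n^2)$ is $O_{\mathbb P}(h_n)$, and likewise with $o_{\mathbb P}$. In particular $Z^T\epsilon=O_{\mathbb P}(\sqrt n)$, so under $H_0$
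$$\|e-\epsilon\|=\|P_Z\epsilon\|=O_{\mathbb P}(1),\qquad \widehat\sigma\xrightarrow{P}1,\qquad \textstyle\sum_te_t^4=O_{\mathbb P}(n).\tag{4.1}$$

### 4.1 Quadratic forms with predetermined matrices

Call a symmetric matrix $H$ *predetermined* if $H(s,t)$ is $\mathcal F_{\max(s,t)-1}$-measurable.

**Lemma 1.** *Let $H$ be predetermined with $\|H\|_{sp}=O_{\mathbb P}(1)$, and put $J=\mathsf L(H)$. Then $\|J\|_{sp}=O_{\mathbb P}(\log n)$ and*
$$\epsilon^TH\epsilon=\operatorname{tr}H+O_{\mathbb P}(\sqrt n\log n),\tag{4.2}$$
$$\|J\epsilon\|^2=\|(H-\operatorname{diag}H)\epsilon\|^2-\|J\|^2+O_{\mathbb P}(\sqrt n\log^3n).\tag{4.3}$$

*Proof.* Halving the index set splits $J$ into a submatrix of $H$ and a direct sum of two smaller triangular parts. Induction gives $\|J\|_{sp}\le\lceil\log_2n\rceil\|H\|_{sp}$. Next,
$$\epsilon^TH\epsilon-\operatorname{tr}H=\sum_tH(t,t)(\varepsilon_t^2-1)+2\sum_t(J\epsilon)_t\varepsilon_t$$
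is a martingale with predictable variation $O_{\mathbb P}(n\log^2n)$, which proves (4.2). Finally,
$$\|(J+J^T)\epsilon\|^2=\|J\epsilon\|^2+\epsilon^T\{J^2+(J^2)^T+JJ^T\}\epsilon.$$
The $(s,t)$ entry of the matrix in braces involves only the first $\max(s,t)$ rows of $J$, so this matrix is predetermined. Its trace is $\|J\|^2$. Divide it by $\log^2n$ and apply (4.2). □

Write $G=XX^T/n$ and $u=L\epsilon/\sqrt{n\varsigma^2/2}$. Each $u_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 2.** *Under Assumptions 1–2 and $H_0$:*

*(a) $\|u\|=O_{\mathbb P}(1)$ and $\|\widehat u-u\|=o_{\mathbb P}(1)$.*

*(b) $T_n=u^T\epsilon-u^TP_Z\epsilon+o_{\mathbb P}(1)$, and both leading terms are $O_{\mathbb P}(1)$.*

*(c) Under (2.3), $\|u\|^2=2\varsigma^{-2}\int(x-m)^2d\nu_n-1+o_{\mathbb P}(1)$.*

*Proof.* We have $\|G\|_{sp}\le\|S_n\|_{sp}+\|\bar x\|^2=O_{\mathbb P}(1)$. Since $G-\underline S_n$ has rank at most two, $\|G-\underline S_n\|=O_{\mathbb P}(1)$. Assumption 2 then gives
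$$\textstyle\sum_t(G(t,t)-m)^2=o_{\mathbb P}(n),\qquad \|A_n\|^2/n\xrightarrow{P}\varsigma^2,\qquad 2\|L\|^2/n\xrightarrow{P}\varsigma^2.\tag{4.4}$$
Part (a) follows from Lemma 1, (4.1) and (4.4).

For (b), $\mathbf 1^Te=0$ implies $e^T\underline S_ne=e^TGe$. The diagonal of $G-\underline S_n$ has entries $(2x_t^T\bar x-\|\bar x\|^2)/n$, so its Euclidean norm is $O_{\mathbb P}(n^{-1/2})$. By (4.1) and Cauchy–Schwarz, $e^TA_ne=2e^TLe+O_{\mathbb P}(1)$. Furthermore,
$$e^TLe=\epsilon^TL\epsilon-\epsilon^TP_ZL\epsilon-\epsilon^TLP_Z\epsilon+O_{\mathbb P}(\log n).$$
The rows of $LZ$ are predictable, whence
$$\epsilon^TLZ=O_{\mathbb P}(\sqrt n\log n)\tag{4.5}$$
and $\epsilon^TLP_Z\epsilon=O_{\mathbb P}(\log n)$. The terms $u^T\epsilon$ and $u^TP_Z\epsilon$ are $O_{\mathbb P}(1)$ by (a), Lenglart's inequality and (4.1). Now (4.4) proves (b).

For (c), Cauchy–Schwarz and (4.4) give $\sum_t(G(t,t)-m)^2\varepsilon_t^2=o_{\mathbb P}(n)$. Thus $(L+L^T)\epsilon$ is within $o_{\mathbb P}(\sqrt n)$ of $(G-mI)e$. The component of the former along $\mathbf 1$ has length $o_{\mathbb P}(\sqrt n)$, by (2.3) and (4.5). The component of the latter orthogonal to $\mathbf 1$ is $(\underline S_n-mI)e$. Substitute in (4.3). □

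### 4.2 Proof of Theorem 1

*Proof of part (i).* Let $O$ be the orthogonal Helmert matrix. Its first row is $\mathbf 1^T/\sqrt n$, and $(Ov)_t=\sqrt{1-1/t}\,(v_t-\bar v_{t-1})$ for $t\ge2$, where $\bar v_{t-1}$ averages the first $t-1$ entries. The first row of $O\widetilde X$ is zero, and its $t$-th row depends only on $x_1,\dots,x_t$. Hence $H=O\underline S_nO^T$ is predetermined. Also $\|O-I\|^2\le2\sum_t1/t$, so $\|Oe-\epsilon\|=O_{\mathbb P}(\sqrt{\log n})$.

Fix $\zeta\notin[0,b]$ and put $R=\operatorname{sign}(\zeta)(\zeta I-H)$. When the spectrum of $H$ lies in $[0,b]$, the Cholesky factorization of $R$ gives
$$\epsilon^TR^{-1}\epsilon=\sum_t\frac{(\varepsilon_t-\pi_t)^2}{d_t},\qquad \det R=\prod_td_t.$$
The pivots $d_t$ lie in a fixed compact subset of $(0,\infty)$. Both $d_t$ and $\pi_t$ are functions of the leading $t\times t$ block of $H$ and of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Setting them to $1$ and $0$ when that block has an eigenvalue outside $[0,b]$ makes them predictable on the whole sample space.

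The display implies $\sum_t\pi_t^2=O_{\mathbb P}(n)$. Therefore the martingales $\sum_t\varepsilon_t\pi_t/d_t$ and $\sum_t(\varepsilon_t^2-1)/d_t$ are $O_{\mathbb P}(\sqrt n)$. Dropping $\sum_t\pi_t^2/d_t$ and comparing arithmetic with geometric means, we get
$$\int\frac{d\nu_n}{|\zeta-x|}\ge\frac1n\sum_t\frac1{d_t}-o_{\mathbb P}(1)\ge(\det R)^{-1/n}-o_{\mathbb P}(1)=g(\zeta)-o_{\mathbb P}(1).$$
The laws on $K$ at distance at least $\eta$ from $\mathcal M$ form a compact set. It is covered by finitely many open sets, on each of which one inequality in (2.1) fails by a fixed margin. This proves (i). □

For part (ii) we first represent $\mu^\sharp$ through the leading blocks of a circulant matrix. We then enlarge this representation to reach $\nu$, and finally realize it by feedback.

Let $F^{-1}$ be the quantile function of $\mu$, and let $N$ be odd. Let $C$ be the real symmetric $N\times N$ circulant whose eigenvalue at frequency $2\pi j/N$ is $F^{-1}((2|j|-1)/N)$ for $1\le|j|<N/2$, and is zero for $j=0$. Its spectrum lies in $K$, and its spectral distribution tends to $\mu$. Counting its zero eigenvalues gives $\operatorname{rank}C\le(1-\mu\{0\})N\le cN$.

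Let $C_j$ be the leading $j\times j$ block of $C$. Put
$$W_N=C_1\oplus\dots\oplus C_N,\qquad \xi_N=N^{-1/2}(\iota_1\oplus\dots\oplus\iota_N),$$
where $\iota_j\in\mathbb R^j$ is the last coordinate vector. Let $\rho_N$ be the spectral measure of $(W_N,\xi_N)$, a law on $[0,b]$.

**Lemma 3.** *As $N\to\infty$, $\rho_N\to\mu^\sharp$. The limit has no atom at $0$ or $b$.*

*Proof.* Let $d_1,\dots,d_N$ be the Cholesky pivots of the positive definite Toeplitz matrix $\operatorname{sign}(\zeta)(\zeta I-C)$. They are bounded away from zero and infinity, and
$$\int\frac{d\rho_N}{|\zeta-x|}=\frac1N\sum_j\frac1{d_j},\qquad \frac1N\sum_j\log\{g(\zeta)d_j\}\to0.$$
The pivot $d_j$ is the error variance of linear prediction from $j-1$ lags, so it is nonincreasing in $j$.

For fixed $j$, convergence of Riemann sums shows that $d_j$ tends to the corresponding prediction variance for the spectral density $h(\omega)=|\zeta-F^{-1}(|\omega|/\pi)|$, taken relative to $d\omega/2\pi$ on $[-\pi,\pi]$. The Kolmogorov–Szegő formula (Brockwell and Davis, 1991, Section 5.8) states that these variances decrease, as $j\to\infty$, to $\exp(\int\log h\,d\omega/2\pi)=1/g(\zeta)$.

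By monotonicity, the positive parts of $\log\{g(\zeta)d_j\}$ therefore have average tending to zero. By the second relation in the display, so do their absolute values. Hence $\int|\zeta-x|^{-1}d\rho_N\to g(\zeta)$. These integrals determine a law on $[0,b]$, which proves both the existence of $\mu^\sharp$ and the convergence.

For $x_0\in\{0,b\}$ we have $\mu^\sharp\{x_0\}=\lim_{\zeta\to x_0}|\zeta-x_0|g(\zeta)$. This is zero by monotone convergence, because $\mu$ is nondegenerate. □

Let $W$ be symmetric with spectrum in $[0,b]$, and let $\xi$ be a unit vector. An *extension* of $W$ is a finite symmetric matrix $\widehat W$ with leading block $W$ and spectrum in $K$. Let $\mathcal E(W,\xi)$ be the set of spectral measures of $(\widehat W,\xi)$, where $\xi$ is padded with zeros.

Let $\mathcal C$ consist of the sums of an affine function and a finite nonnegative combination of $x^2$ and the functions $|\zeta-x|^{-1}$, $\zeta\notin[0,b]$. By (2.1) and (2.2),
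$$\int\psi\,d\mu^\sharp\le\int\psi\,d\nu\qquad(\psi\in\mathcal C,\ \nu\in\mathcal M).\tag{4.6}$$

**Lemma 4** (Duality for extensions). *The set $\mathcal E(W,\xi)$ is convex and contains the law on $\{0,b\}$ with mean $\xi^TW\xi$. Suppose that $\phi$ is continuous and $\int\phi\,d\nu>\gamma$ for all $\nu\in\mathcal E(W,\xi)$. Then some $\psi\in\mathcal C$ satisfies $\psi\le\phi$ on $K$ and $\xi^T\psi(W)\xi>\gamma$.*

*Proof.* The members of $\mathcal E(W,\xi)$ are exactly the laws with masses $\xi^TE_j\xi$ at finitely many points $x_j\in K$, where
$$E_j\succeq0,\qquad \textstyle\sum_jE_j=I,\qquad \sum_jx_jE_j=W.$$
For one inclusion, take the leading blocks of the spectral projections of $\widehat W$. The other is Naimark's construction: stack the $E_j^{1/2}$ into an isometry, complete it to an orthogonal matrix $V$, and take $\widehat W=V^T(\bigoplus_jx_jI)V$. Convexity follows. The matrices $I-W/b$ and $W/b$ give the two-point law.

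Consider the convex cone generated by $(0,0,1)$ and the triples $(E,xE,\phi(x)\xi^TE\xi)$, with $x\in K$, $E\succeq0$ and $\operatorname{tr}E=1$. The generators have a compact convex hull that avoids the origin, so the cone is closed. It does not contain $(I,W,\gamma)$. Separation gives symmetric matrices $H_0,H_1$ and a number $\lambda\ge0$ with
$$H_0+xH_1+\lambda\phi(x)\xi\xi^T\succeq0\quad(x\in K),\qquad \operatorname{tr}(H_0+H_1W)+\lambda\gamma<0.$$
If $\lambda=0$, pairing the first relation with $I-W/b$ at $x=0$ and with $W/b$ at $x=b$ contradicts the second. So we may take $\lambda=1$. Adding a small multiple of $I$ to $H_0$ makes the first relation strict.

In an orthonormal basis starting with $\xi$, write
$$H_0+xH_1=\begin{pmatrix}h(x)&v(x)^T\\ v(x)&D(x)\end{pmatrix},\qquad \psi(x)=v(x)^TD(x)^{-1}v(x)-h(x).$$
The affine matrix $D(x)$ is positive definite at $0$ and $b$, hence on $[0,b]$. By the Schur complement criterion, $\psi(x)$ is the least $t$ with $H_0+xH_1+t\xi\xi^T\succeq0$. Thus $\psi\le\phi$ on $K$.

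At each eigenvalue $x$ of $W$, pair $H_0+xH_1+\psi(x)\xi\xi^T\succeq0$ with the corresponding eigenprojection, and sum. This gives $\xi^T\psi(W)\xi\ge-\operatorname{tr}(H_0+H_1W)>\gamma$.

Finally, diagonalize $D(0)$ and $D(b)$ simultaneously by congruence. Then $\psi+h$ is a sum of terms $(\alpha_0+\alpha_1x)^2/(1+\alpha_2x)$ with denominators positive on $[0,b]$. Up to an affine function, such a term equals $\alpha_1^2x^2$ if $\alpha_2=0$, and $(\alpha_0-\alpha_1/\alpha_2)^2/(1+\alpha_2x)$ otherwise. Hence $\psi\in\mathcal C$. □

**Lemma 5.** *For each $\nu\in\mathcal M$, the distance from $\nu$ to $\mathcal E(W_N,\xi_N)$ tends to zero.*

*Proof.* Suppose not. Along a subsequence, some finite vector of moments of $\nu$ then stays away from the convex set of corresponding moment vectors of $\mathcal E(W_N,\xi_N)$. Separation gives $\eta>0$ and uniformly bounded polynomials $\phi_N$ such that $\int\phi_N\,d\nu'>\int\phi_N\,d\nu+\eta$ for all $\nu'\in\mathcal E(W_N,\xi_N)$. Lemma 4 and (4.6) yield $\psi_N\in\mathcal C$ with $\psi_N\le\phi_N$ on $K$ and
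$$\int\psi_N\,d\rho_N>\int\phi_N\,d\nu+\eta\ge\int\psi_N\,d\mu^\sharp+\eta.\tag{4.7}$$

The $\psi_N$ are convex and at most some $M$ at both endpoints. So $h_N=M-\psi_N$ is concave and nonnegative, and
$$h_N(x)\ge(\max h_N)\min(x,b-x)/b.$$
The first inequality in (4.7) bounds $\int h_N\,d\rho_N$. By Lemma 3, $\int\min(x,b-x)\,d\rho_N$ has a positive limit. Hence the $\psi_N$ are uniformly bounded, and by convexity they are uniformly Lipschitz on compact subintervals of $(0,b)$. As $\mu^\sharp$ has no atom at the endpoints, $\int\psi_N\,d(\rho_N-\mu^\sharp)\to0$. This contradicts (4.7). □

We now construct the regressors. Fix $N$, write $r$ for the order of $W_N$, and fix an extension $\widehat W$ of order $r'$. Let $k$ be the largest integer with $Nk+2r'\le n$ and $k\operatorname{rank}C+r'\le p$. Then $Nk/n\to1$.

Split the first $Nk$ errors into consecutive blocks $\epsilon^{(1)},\dots,\epsilon^{(N)}\in\mathbb R^k$, and define
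$$\Pi_0=I_k-\mathbf 1\mathbf 1^T/k,\qquad w_j=\frac{\Pi_{j-1}\epsilon^{(j)}}{\|\Pi_{j-1}\epsilon^{(j)}\|},\qquad \Pi_j=\Pi_{j-1}-w_jw_j^T.$$
If the denominator vanishes, choose a unit vector in the range of $\Pi_{j-1}$ by a fixed measurable rule.

Define an isometry $U:\mathbb R^{r'}\to\mathbb R^n$ as follows. It sends the $i$-th coordinate vector of the summand $C_j$ to $\iota_i\otimes w_j$, which is $w_j$ placed in block $i$. It sends the added coordinate vector $\iota_{r+i}$ to $(\iota_{Nk+2i-1}-\iota_{Nk+2i})/\sqrt2$. Padding with zeros, put
$$G=C\otimes\Pi_N+U\widehat WU^T.\tag{4.8}$$

**Lemma 6.** *There are predetermined regressors in $\mathbb R^p$ with $\bar x=0$ and $XX^T/n=\underline S_n=G$. The spectrum of $G$ lies in $K$. As $n\to\infty$, both regularity conditions hold, uniformly over $|\phi|\le1$, and $\mu_n$ tends to the spectral distribution of $C$. Moreover,*
$$\|\epsilon-\sqrt n\,U\xi_N\|=o_{\mathbb P}(\sqrt n).\tag{4.9}$$

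*Proof.* Since $\Pi_{j-1}=\Pi_N+\sum_{l\ge j}w_lw_l^T$, the $(i,j)$ block of $G$ is
$$C(i,j)\,\Pi_{\max(i,j)-1},\qquad i,j\le N.\tag{4.10}$$
The remaining entries depend only on $w_1,\dots,w_N$. Hence $G$ is predetermined.

The two terms of (4.8) act on orthogonal subspaces, both orthogonal to $\mathbf 1$. So $G$ has spectrum in $K$, has rank at most $p$, and satisfies $G\mathbf 1=0$. Factor $nG$ row by row by the Cholesky algorithm, opening a new coordinate only at a positive pivot. This uses at most $p$ coordinates and produces predictable rows $x_t^T$. The identity $G\mathbf 1=0$ gives $\bar x=0$.

If $\phi(0)=0$, the matrix $\phi(G)-\phi(C)\otimes I_k$ has bounded rank and spectral norm at most $2\sup|\phi|$. The circulant $\phi(C)$ has constant diagonal, and the first $k-1$ subdiagonals of $C\otimes I_k$ vanish. This proves the claims about regularity and $\mu_n$.

Finally, $\mathbb E\|(I-\Pi_{j-1})\epsilon^{(j)}\|^2=j$ and $\|\epsilon^{(j)}\|^2/k\xrightarrow{P}1$. Thus $\epsilon^{(j)}$ is within $o_{\mathbb P}(\sqrt k)$ of $\sqrt k\,w_j$, which gives (4.9). □

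*Proof of part (ii).* By Lemma 5, choose extensions $\widehat W$ of $W_N$ such that the spectral measure of $(\widehat W,\xi_N)$ tends to $\nu$. For fixed $N$, the identity $GU=U\widehat W$, together with (4.1) and (4.9), shows that $\nu_n$ converges in probability to that spectral measure. Now let $N=N_n\to\infty$ slowly enough that the approximations for fixed $N$ persist. By Lemma 6 the resulting array is a regular design, and $\nu_n\xrightarrow{P}\nu$. □

### 4.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $\phi(x)=x\delta(x)$, so that $A_n(\delta)$ is the off-diagonal part of $\phi(\underline S_n)$. Let $\chi\ne0$ be the residual from projecting $\phi$ on $1$ and $x$ in $L^2(\mu)$. We claim that $d\nu=(1+\eta\chi)\,d\mu$ belongs to $\mathcal M$ for small $\eta>0$.

Let $h(x)=|\zeta-x|^{-1}$ and $V_\zeta=\operatorname{var}_\mu(\sqrt h)$. Jensen's inequality gives
$$g(\zeta)\le\Big(\int\sqrt h\,d\mu\Big)^2=\int h\,d\mu-V_\zeta.$$
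So it suffices to show that $|\int h\chi\,d\mu|\le MV_\zeta$ uniformly in $\zeta$. Bounding the absolute derivative of $\sqrt h$ from below gives $V_\zeta\ge\varsigma^2/\{4(|\zeta|+b)^3\}$.

For $|\zeta|\ge2b$, the orthogonality of $\chi$ to $1$ and $x$ gives $\int h\chi\,d\mu=O(|\zeta|^{-3})$, as required. For $|\zeta|<2b$, the variance $V_\zeta$ is bounded below. The function $h$ is uniformly bounded on $\{x\ge m\}$ if $\zeta<0$, and on $\{x\le m\}$ if $\zeta>b$. Both sets have positive mass, so $\int\sqrt h\,d\mu\le M(1+\sqrt{V_\zeta})$. Hence $\int h\,d\mu\le MV_\zeta$, and the claim follows because $\chi$ is bounded.

Apply Theorem 1(ii) to $\nu$. Regularity and (4.1) give
$$e^TA_n(\delta)e/n\xrightarrow{P}\int\phi\,d(\nu-\mu)=\eta\int\chi^2d\mu>0,\qquad \|A_n(\delta)\|^2/n\xrightarrow{P}\operatorname{var}_\mu(\phi).\qquad\square$$

*Proof of Corollary 2.* The map $\nu\mapsto w=\nu\{0\}$ is continuous and affine on $\mathcal M$, so its range is a closed interval. The mean constraint gives $w\le1-m/b$, with equality for the law on $\{0,b\}$.

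Moving the mass in $[a,b]$ to its endpoints, with the mean preserved, increases the left side of (2.1). It therefore suffices to consider the law $\nu_w$ on $\{0,a,b\}$ with mean $m$ and mass $w$ at zero. It satisfies
$$|\zeta|\int\frac{d\nu_w}{|\zeta-x|}=\frac{\zeta(\zeta-a-b+m)+wab}{(\zeta-a)(\zeta-b)},$$
so (2.1) is equivalent to $w\ge w^*$. In particular $w^*\le1-m/b$. Letting $\zeta\uparrow0$ and $\zeta\downarrow b$ gives $w^*\ge\max(0,1-m/a)$. Hence $\nu_{w^*}$ has nonnegative masses and belongs to $\mathcal M$. Now apply Theorem 1. □

### 4.4 Proof of Theorem 2

Part (i) is contained in Lemma 2(b).

*Upper bound.* Under (2.3), $T_n=u^T\epsilon+o_{\mathbb P}(1)$. Interpolate the partial sums of the errors by independent Brownian bridges, and integrate $u_t$ over $(t-1,t]$ against the resulting Brownian motion. The integral is a continuous local martingale with total quadratic variation $\|u\|^2$. By the Dambis–Dubins–Schwarz theorem, $u^T\epsilon=B(\|u\|^2)$ for a Brownian motion $B$ on an enlarged space.

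By Lemma 2(c), Theorem 1(i) and (2.2), the distance from $\|u\|^2$ to $[v_-,v_+]$ is $o_{\mathbb P}(1)$. Thus $T_n\le\max_{[v_-,v_+]}B+o_{\mathbb P}(1)$. The maximum has a continuous distribution, and the upper bound follows.

*Lower bound.* Let $\nu_-$ minimize the variance over $\mathcal M$. By Lemma 5, choose extensions $W^{(0)}$ of $W_N$ whose spectral measures $\nu^{(0)}$ at $\xi_N$ tend to $\nu_-$. Let $\omega$ be the law on $\{0,b\}$ with the same mean as $\nu^{(0)}$. Applying the first assertion of Lemma 4 repeatedly gives matrices $W^{(1)},\dots,W^{(N)}$, each an extension of its predecessor, with spectral measures
$$\nu^{(j)}=(1-j/N)\nu^{(0)}+(j/N)\omega.$$
Let $r_j$ be the order of $W^{(j)}$. Put $\gamma=W^{(N)}\xi_N$ and
$$Y_j=\frac1\varsigma\sum_{i=1}^{r_j-r}\gamma_{r+i}(\varepsilon_{Nk+2i-1}-\varepsilon_{Nk+2i}),\qquad j=0,\dots,N.$$
The sequence $Y_j$ has the law of a Brownian motion sampled at the times
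$$\frac2{\varsigma^2}\big(\|W^{(j)}\xi_N\|^2-\|W_N\xi_N\|^2\big)=\frac2{\varsigma^2}\big(\operatorname{var}\nu^{(j)}-\operatorname{var}\rho_N\big).$$
These times are equally spaced. By Lemma 3 and (2.2), the first tends to $v_-$ and the last to $v_+$.

Fix $\eta>0$. Let $\tau$ be the first $j$ with $Y_j>q_\alpha+\eta$, or $N$ if there is none. Use (4.8) with $r'=r_N$ and with $\widehat W$ equal to $W^{(\tau)}$ padded by zeros. Whether an added row is used is decided before its pair of dates. Hence $G$ is still predetermined, and the proof of Lemma 6 is unchanged.

Keep $N$ fixed. Since $\Pi_{j-1}\epsilon^{(i)}=0$ for $i<j$, formula (4.10) shows that the $j$-th block of $L\epsilon$ is $C(j,j)\mathsf L(\Pi_{j-1})\epsilon^{(j)}$. Its expected squared norm is at most $b^2j$. The first $Nk$ coordinates of $u$ therefore have total norm $o_{\mathbb P}(1)$, and they contribute $o_{\mathbb P}(1)$ to the martingale $u^T\epsilon$.

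On the $i$-th added pair, if it is used, (4.9) gives $u_t=\pm\gamma_{r+i}/\varsigma+o_{\mathbb P}(1)$. All other coordinates vanish. Consequently $u^T\epsilon=Y_\tau+o_{\mathbb P}(1)$. Also $\|P_Zu\|=o_{\mathbb P}(1)$, because $P_Z(t,t)=O_{\mathbb P}(1/n)$ at each of the finitely many added dates.

Let $N=N_n\to\infty$ slowly. We obtain a regular design. By Lemma 2 it satisfies (2.3) and $T_n=Y_\tau+o_{\mathbb P}(1)$. Therefore
$$\liminf_n\mathbb P(T_n>q_\alpha)\ge\lim_N\mathbb P\big(\max_jY_j>q_\alpha+\eta\big)=\mathbb P\Big(\max_{[v_-,v_+]}B>q_\alpha+\eta\Big).$$
Letting $\eta\downarrow0$ completes the proof. □

### 4.5 Proof of Theorem 3

*Part (i).* Take any constants $\eta_n\to0$ and let $\Omega_n=\{D_n\le\eta_n\}$. By Lemma 2(a) there are constants $\eta_n'\to0$ such that on $\Omega_n$, apart from an event of vanishing probability,
$$\big|\|u\|^2-1\big|+\max_tu_t^2+\|P_Zu\|^2\le\eta_n'.\tag{4.11}$$
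Let $u_t'=u_t$ before the first $t$ with $u_t^2>\eta_n'$ or $\sum_{s\le t}u_s^2>1+\eta_n'$, and let $u_t'=0$ from that date on. These weights are predictable.

To the martingale $\sum_tu_t'\varepsilon_t$ append $n$ increments, each an independent standard normal multiplied by $\{(1+\eta_n'-\|u'\|^2)/n\}^{1/2}$. Call the total $\Xi_n$. Its conditional variances sum to $1+\eta_n'\to1$, and its conditional fourth moments sum to $O(\eta_n'+1/n)\to0$. These two conditions imply $\Xi_n\xrightarrow{d}\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance).

Under (4.11) we have $u'=u$, and the appended part has conditional variance at most $2\eta_n'$. Lemma 2(b) thus gives
$$(T_n-\Xi_n)\mathbb 1(\Omega_n)\xrightarrow{P}0.$$
If $D_n\xrightarrow{P}0$, choose $\eta_n$ with $\mathbb P(\Omega_n)\to1$ to obtain asymptotic normality. In general take $\eta_n=\lambda_n^{-1/2}$. Since $T_n$ is tight, the rejection probability of (2.5) is at most
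$$\mathbb P(T_n>q_\alpha,\ \Omega_n)+\mathbb P(T_n>\lambda_n^{1/2})\le\alpha+o(1).$$

*Part (ii).* Write $G=G_1+G_2$ with $G_2=XP_\Gamma X^T/n$, and put $L_i=\mathsf L(G_i)$. Both $G_i$ are nonnegative definite with spectral norm $O_{\mathbb P}(1)$. The first is $\mathcal F_0$-measurable. The second is predetermined and has rank at most $p_1$, so $\|L_2\|=O_{\mathbb P}(\sqrt{p_1})$.

For $H=G_2$ and $H=\operatorname{diag}G_2$, (4.2) gives
$$\|H\epsilon\|^2\le\|H\|_{sp}\,\epsilon^TH\epsilon=O_{\mathbb P}(p_1+\sqrt n\log n).$$
By (4.3), $\|L_2\epsilon\|^2=O_{\mathbb P}(p_1+\sqrt n\log^3n)$. Also $\|e-\epsilon\|\le\|X\beta\|+\|P_Z\epsilon\|=O_{\mathbb P}(n^{1/4})$. Put
$$h_n=\sqrt{p_1/n}+n^{-1/4}\log^2n,\qquad u^0=L_1\epsilon/\|L_1\|.$$
Applying (4.2) to $L_1^TL_1/\log^2n$ and using (4.4) gives $\|u^0\|^2=1+O_{\mathbb P}(h_n)$. The preceding bounds then give $\|\widehat u-u^0\|=O_{\mathbb P}(h_n)$.

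The Burkholder and Minkowski inequalities yield $\mathbb E\{(L_1\epsilon)_t^4|\mathcal F_0\}\le M\|G_1\|_{sp}^4$. Summing over $t$ shows that $\max_t(u_t^0)^2=O_{\mathbb P}(n^{-1/2})$.

It remains to bound $\|P_Zu^0\|\le O_{\mathbb P}(n^{-1})\|Z^TL_1\epsilon\|$. Since $\|\Psi_i\|_{sp}=O(1)$, we have $\|\mathbf v_i\|=O_{\mathbb P}(\sqrt n)$, and so $\mathbf v_i^TL_1\epsilon=O_{\mathbb P}(\sqrt n\log n)$. The remainder in the $i$-th column of $Z$ contributes $O_{\mathbb P}(n^{3/4})$. Applying (4.2) to the symmetric part of $\Psi_i^TL_1/\log n$ gives
$$\epsilon^T\Psi_i^TL_1\epsilon=\operatorname{tr}(\Psi_i^TL)+O_{\mathbb P}\big(\sqrt{np_1}+\sqrt n\log^2n\big).$$
Thus $\|P_Zu^0\|=O_{\mathbb P}(h_n+\varrho_n)$, and $D_n=O_{\mathbb P}(h_n+\varrho_n^2)$. □
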